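# Warm Starts Cost a Tower of Exponentials: Convergence and Price of Anarchy of the Best-Response Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The best-response natural policy gradient dynamics (NPG-BR) of Chen, Zhang and Doan approximates each best response in a Markov potential game by $K$ natural policy gradient steps, started from the agent's current policy. We ask what this warm start costs when $K$ is large. First, for every $n$ we give a fixed four-agent cooperative game in which NPG-BR, started from the uniform policy, keeps a constant Nash-gap for a number of rounds that is an $n$-fold exponential of $K$. Second, we prove an upper bound of the same form in every Markov potential game, with one exponential per critical value of the potential. Finally, we determine the price of anarchy (POA) of NPG-BR in smooth games with $N$ agents. It reaches POA $\Omega(1/\sqrt N)$ within $O(\sqrt N)$ rounds, and it can stay at $O(1/\sqrt N)$ for a tower of exponential height, although every Nash policy has constant POA. Hence the two guarantees originally stated for NPG-BR fail. Restarting the inner loop restores guarantees of the intended form.

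## 1. Introduction

In a smooth potential game, repeatedly letting the agent with the most to gain play a best response quickly yields a constant fraction of the optimal welfare (Roughgarden, 2015). Chen, Zhang and Doan (2022) carried this principle to Markov potential games (MPGs) and proposed a policy gradient implementation, NPG-BR. Every agent tentatively runs $K$ natural policy gradient (NPG) steps from its current policy, and only the agent that gains most keeps the result. For $K$ at least of order $1/\epsilon$, their Theorem 3.8 states convergence to an $\epsilon$-Nash policy in $O(1/\epsilon^2)$ steps. Their Corollary 4.8 states that few iterates fall short of the smoothness bound.

Both arguments use a single-agent NPG rate that holds from the *uniform* policy. In NPG-BR, however, the inner loop starts from a policy produced by earlier inner loops. A larger $K$ lets an agent recover a neglected action faster, but it also suppressed that action further in the past. This paper asks which effect wins: **does NPG-BR behave like best-response dynamics when $K$ is large?**

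It does not. In Section 3 we show that its worst-case convergence time is a tower of exponentials with $K$ at the top. In Section 4 we show that, until such times, its worst-case POA is of order $1/\sqrt N$. The lower bounds use one state, the uniform initial policy, exact gradients and rewards with few bits. The tiny probabilities behind the tower are created by the dynamics itself.

### 1.1. Related work

**Policy gradient in MPGs.** Our one-agent estimates follow Agarwal et al. (2021). For simultaneous NPG, Fox et al. (2022) proved asymptotic convergence, and Zhang et al. (2022) and Sun et al. (2023) proved rates with trajectory-dependent constants.

**Lower bounds in potential games.** The closest work is Anagnostides et al. (2026), which builds on Panageas et al. (2023). They show that follow-the-regularized-leader can need $2^{\Omega(A\log A)}$ rounds with two agents and $A$ actions, and that fictitious play can need doubly exponentially many rounds with many agents. They also give a singly exponential upper bound for lazy alternating no-regret learners, which keep learning while they wait. These results concern other update schedules. From them we borrow the idea of a long path without shortcuts whose future actions are suppressed. Their steps each multiply the waiting time by a factor polynomial in the path length, whereas ours exponentiate it.

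**POA of learning dynamics.** In smooth normal-form games, no-regret learners attain the smoothness bound on average (Roughgarden, 2015). Zhang et al. (2023) bound the POA of Markov games with decoupled dynamics. We know of no earlier analysis of the warm start in NPG-BR.

## 2. Preliminaries

**Markov potential game.** We consider $N$ agents, finite sets $\mathcal S$ and $\mathcal A^i$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$ of full support. A product policy $\pi$ has values $V^i_\pi(s)$ and unnormalized discounted visitation measure $d^\pi_\mu$. The game is an MPG if there is a reward function $\phi$ whose value $\Phi_\pi(s)$ changes exactly as $V^i_\pi(s)$ does whenever agent $i$ alone changes its policy. Let $\Phi_{\max}=\max_{\pi,s}\Phi_\pi(s)$.

Let $A^i_\pi(s,a)$ be agent $i$'s advantage of $a\in\mathcal A^i$, averaged over the other agents' actions. For $\bar\pi=(\bar\pi^i,\pi^{-i})$ and any initial distribution $\mu'$, the performance difference lemma (see Agarwal et al., 2021) gives

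$$\Phi_{\bar\pi}(\mu')-\Phi_\pi(\mu')=\sum_s d^{\bar\pi}_{\mu'}(s)\sum_a\bar\pi^i(a|s)A^i_\pi(s,a).\tag{1}$$

Applying this to deviations at a single state shows that $A^i_\pi$ is the same whether computed from agent $i$'s reward or from $\phi$.

**Nash-gap and POA.** The Nash-gap of $\pi$ is $\max_{i,\bar\pi^i}\big(V^i_{\bar\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big)$, and $\pi$ is $\epsilon$-Nash if this is at most $\epsilon$. With $V_\pi=\sum_iV^i_\pi$ and $V_*=\max_\pi V_\pi(\mu)$, we put $\mathrm{POA}(\pi)=V_\pi(\mu)/V_*$.

**NPG-BR.** Fix a stepsize $\eta>0$ and let $\pi_0$ be uniform. An *inner step* of agent $i$ is

$$\pi^i(a|s)\leftarrow \pi^i(a|s)\,e^{\eta A^i_\pi(s,a)}/Z(s),$$

where $Z(s)$ normalizes. In round $t$, each agent $i$ computes $K$ inner steps from $\pi^i_t$ with $\pi_t^{-i}$ fixed. Its *gain* $g^i_t$ is the resulting increase of $\Phi(\mu)$. An agent of maximum gain $g_t$ *moves*, that is, keeps its new policy. Ties are broken arbitrarily.

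We write $\Phi_t=\Phi_{\pi_t}(\mu)$ and $V_t=V_{\pi_t}(\mu)$, and $\exp^{(n)}$ for the $n$-fold exponential. In the analysis of a given game, constants $c,C>0$ may depend on the game and on $\eta$, but never on $K$, $t$ or $\epsilon$.

## 3. Convergence time of NPG-BR

Lemma 3.1 collects the properties of an inner step that we use throughout.

**Lemma 3.1** (One inner step, proof in Appendix A). *If an inner step of agent $i$ takes $\pi$ to $\pi_+$, then for every $s$,*
$$0\le\log Z(s)\le\eta\big(\Phi_{\pi_+}(s)-\Phi_\pi(s)\big).$$
*The $K$ inner steps of agent $i$ in round $t$ have total $\ell_1$ length at most $C\sqrt{Kg^i_t}$, and*
$$g^i_t\ge c\sum_{s,a}\pi^i_t(a|s)A^i_{\pi_t}(s,a)^2.\tag{2}$$

### 3.1. A tower lower bound

**Theorem 3.2** (Lower bound, proof in Appendix B). *For all $m,n\ge1$ there is a one-state MPG $\Gamma_{m,n}$ with $N=20m^2+2m+2$ agents, $O\big(m^5(m+n^{1/\lceil m/4\rceil})\big)$ actions per agent, and rational rewards in $[0,1]$ of $O(\log(nN))$ bits, with the following property. For every $\gamma$, every $\eta$ and all sufficiently large $K$,*
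$$\text{Nash-gap}(\pi_t)\ge\frac1{240m}\qquad\text{for all }t\le\exp^{(n)}(K).$$
*For $2m+2\le t\le\exp^{(n)}(K)$, the Nash-gap is at least $1/48$.*

Taking $n=2^m$ gives a tower of height $2^{\Omega(\sqrt N)}$ with polynomially many actions. Four agents already suffice for arbitrary height.

**Corollary 3.3** (Four agents, proof in Appendix B). *For every $n$ there is a one-state game with four agents, $O(n)$ actions each and a common reward in $[0,1]$ in which, for all sufficiently large $K$, $\text{Nash-gap}(\pi_t)\ge1/240$ for all $t\le\exp^{(n)}(K)$.*

In these games two teams take turns. The active team gains only if all its agents switch to their next actions together. If those actions have probability $e^{-\ell}$, the switch takes $e^{\Theta(\ell)}$ moves. These moves push the team's following actions down to probability $\exp(-e^{\Theta(\ell)})$. Meanwhile the idle team has a very profitable action. It suppressed that action so far during its own last turn that its gain loses even to the slow progress of the active team.

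### 3.2. A tower upper bound

Call $\pi$ *critical* if $\pi^i(a|s)A^i_\pi(s,a)=0$ for all $i,s,a$. Let $h$ be the number of values that $\Phi_\pi(\mu)$ takes on critical policies. Theorem 3.4 shows that nothing worse than a tower can happen. It does not require critical policies to be isolated.

**Theorem 3.4** (Upper bound, proof in Appendix C). *In every MPG, $h\le(4N+2)^{|\mathcal S|(1+\sum_i|\mathcal A^i|)}$. For all $K\ge1$ and $\epsilon\in(0,1)$, some iterate $\pi_t$ with*
$$t\le\exp^{(h)}\big((2K/\epsilon)^C\big)$$
*is an $\epsilon$-Nash policy.*

Thus, with polynomially many states and actions, the worst-case height of the tower is $2^{N^{\Theta(1)}}$.

## 4. The price of anarchy of NPG-BR in smooth MPGs

We use the definition and the assumption of Chen et al. (2022).

**Definition 4.1** (Smoothness). For $\alpha>0$ and $\beta\ge0$, the game is $(\alpha,\beta)$-smooth if $\sum_iV^i_{\bar\pi^i,\pi^{-i}}(s)\ge\alpha V_{\bar\pi}(s)-\beta V_\pi(s)$ for all $s,\pi,\bar\pi$.

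**Assumption 4.2.** $0<\Phi_\pi(s)\le V_\pi(s)$ for all $\pi$ and $s$.

Every Nash policy of a smooth game has POA at least $\alpha/(1+\beta)$. Put
$$M=\max_{\pi,s}\frac{d^\pi_\mu(s)}{\mu(s)},\qquad \zeta=\frac{\eta^{-1}\log\max_i|\mathcal A^i|+\Phi_{\max}}{(1-\gamma)K}.$$

### 4.1. What the warm start guarantees

The error of the inner loop has two parts. The usual one, $\zeta$, vanishes as $K$ grows. The other is due to the warm start and does not.

**Lemma 4.3** (Error of a warm-started inner loop, proof in Appendix D). *Under Assumption 4.2, if agent $i$ has moved $n_i$ times before round $t$, then for every $\bar\pi^i$,*
$$g^i_t\ge V^i_{\bar\pi^i,\pi^{-i}_t}(\mu)-V^i_{\pi_t}(\mu)-Mn_i\Phi_t-\zeta .$$

**Theorem 4.4** (POA guarantee). *Consider an $(\alpha,\beta)$-smooth MPG satisfying Assumption 4.2, and let $K$ be so large that $N\zeta\le\alpha V_*/4$. Then for some $t\le T:=\lceil\sqrt{N/M}\rceil$,*
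$$\mathrm{POA}(\pi_t)\ge\frac\alpha4\min\Big\{\frac1{1+\beta},\frac1{\sqrt{MN}}\Big\}.$$

*Proof.* Sum Lemma 4.3 over $i$, with $\bar\pi$ optimal. Smoothness and $\sum_in_i=t$ give
$$Ng_t\ge\alpha V_*-(1+\beta)V_t-Mt\Phi_t-N\zeta.\tag{3}$$
Suppose the claim fails. For $t<T$ we have $Mt\Phi_t\le\sqrt{MN}\,V_t$, so each subtracted term in (3) is at most $\alpha V_*/4$. Hence $V_T\ge\Phi_T\ge T\alpha V_*/(4N)\ge\alpha V_*/(4\sqrt{MN})$, a contradiction. ∎

### 4.2. Tightness of the guarantee

One-state games have $M=1/(1-\gamma)$. Theorem 4.5 therefore shows that the order $1/\sqrt N$ cannot be improved, even by running for a tower of rounds and keeping the best iterate.

**Theorem 4.5** (Tightness, proof in Appendix D). *The game $\Gamma_{m,n}$ is $(1/12,0)$-smooth and satisfies Assumption 4.2. For all sufficiently large $K$,*
$$\mathrm{POA}(\pi_t)\le\frac{100}{\sqrt N}\qquad\text{for all }t\le\exp^{(n)}(K).$$

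Fixing the game and letting $\epsilon\to0$, Theorem 3.2 contradicts Theorem 3.8 of Chen et al. (2022). For large $N$, Theorem 4.5 contradicts their Corollary 4.8. Stopping once $g_t\le\epsilon/2$ does not help: this happens within $O(1/\epsilon)$ rounds, so the output is one of the bad iterates above.

**Remark 4.6** (Restarting). Suppose each inner loop starts from the uniform policy and is accepted only if its gain is positive. The proof of Lemma 4.3 then applies with $n_i=0$, and the original arguments go through. If $\zeta\le\epsilon/2$, all but $2\Phi_{\max}/\epsilon$ iterates are $\epsilon$-Nash. If $N\zeta\le\epsilon\alpha V_*/2$, then (3) without the term $Mt\Phi_t$ shows that all but $2N/(\alpha\epsilon)$ iterates have POA at least $(1-\epsilon)\alpha/(1+\beta)$.

## 5. Conclusion and discussion

A long inner loop does not turn NPG-BR into best-response dynamics. The warm start raises the worst-case convergence time from polynomial to a tower (Section 3), and until then it lowers the guaranteed POA from a constant to order $1/\sqrt N$ (Section 4).

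**Future work.** (i) Our lower bounds need $K$ above a threshold that depends on the game. With one state, $K$ inner steps equal one step with rewards multiplied by $K$, so the tower also appears for $K=1$ with large rewards. We do not settle $K=1$ with rewards in $[0,1]$. (ii) The construction uses exact payoff ties, and generic games may be faster. (iii) The exact height of the tower and the dependence of the POA on $M$ remain open.

## A. Proof of Lemma 3.1

Fix $s$. Write $x=\pi^i(\cdot|s)$, $A=A^i_\pi(s,\cdot)$, $x_y\propto xe^{yA}$ and $I(s)=\langle x_\eta,A\rangle$. Since $\langle x,A\rangle=0$,
$$\log Z(s)=\mathrm{KL}(x\|x_\eta),\qquad \eta I(s)=\mathrm{KL}(x\|x_\eta)+\mathrm{KL}(x_\eta\|x).$$
So $0\le\log Z(s)\le\eta I(s)$ at every state, and (1) gives $\Phi_{\pi_+}(s)-\Phi_\pi(s)\ge I(s)$. This proves the first claim.

Pinsker's inequality gives $\|x_\eta-x\|_1^2\le\eta I(s)$. The length bound follows from Cauchy–Schwarz and the full support of $\mu$.

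Finally, $I(s)=\int_0^\eta\mathrm{Var}_{x_y}(A)\,dy\ge c\,\mathrm{Var}_x(A)$, because $x_y\ge cx$ for $y\le\eta$. Applying this to the first inner step gives (2), since later steps do not decrease $\Phi$. ∎

## B. Proofs of Theorem 3.2 and Corollary 3.3

### B.1. The game

Put $D=m+1$, $J=20m$ and $\delta=1/(32D)$.

**Words.** We use a Reed–Solomon code. Let $q\ge D$ be the least prime with $q^{\lceil m/4\rceil}\ge n+3$. Choose distinct polynomials $f_0,\dots,f_{n+2}$ over $\mathbb F_q$ of degree less than $\lceil m/4\rceil$. The *letters* are the elements of $\Sigma=\mathbb Z_4\times\mathbb F_q$, and the parity of a letter is that of its first entry. The word $w_k\in\Sigma^D$ has $l$-th letter $w_k^l=(k\bmod4,f_k(l))$. For $0\le k\le n+1$ let $B_k=\prod_l\{w_k^l,w_{k+1}^l\}$.

Any four consecutive words have distinct letters in every position. Any two words agree in at most $(m-1)/4$ positions. Hence, if $|k-k'|\ge2$, an element of $B_k$ and an element of $B_{k'}$ agree in at most $D-2$ positions. Define $F=\frac{k+1}{k+2}$ on $B_k\setminus\{w_{k+1}\}$, and $F=0$ on every other $D$-tuple of actions.

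**Agents and actions.** There are two *teams* $\mathsf X,\mathsf Y$, each with one *leader* and $m$ *members*, and a *crowd* $\mathsf Z$ of $Jm$ agents. Number the team agents $1,\dots,2D$, with $\mathsf X$ first and the leader of $\mathsf Y$ last. The $l$-th agent of a team is assigned position $l$ of the words.

Every agent has an action $\circ$. Team agents also have the letters, and non-leaders also have a *star* $*$. A team agent's *initial letter* is its letter of $w_0$. Its actions other than this letter and $\circ$ are *exceptional*.

**Stars.** A star has weight $J$ for a member and weight $1$ for a crowd agent. For a joint action $a$, let $S_U$ be the total weight of the stars played in group $U\in\{\mathsf X,\mathsf Y,\mathsf Z\}$, and let $L=\min_US_U$. The *open group* $\chi$ is $\mathsf Z$ if some leader plays $\circ$. Otherwise it is $\mathsf Y$ if the leaders' letters have equal parity, and $\mathsf X$ if they do not. Put
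$$G(a)=\mathbf 1[S_\chi>0]\sum_U\min\{S_U,L+J\}.$$

**Penalty.** Suppose that, for some $i\le2D$, agents $1,\dots,i-1$ play their initial letters, $a^i$ is exceptional, and agents $i+1,\dots,2D$ play $\circ$. Then $\psi(a)=\delta$ if $i\in\mathsf X$ and $a^i$ is its letter of $w_1$, and $\psi(a)=6J$ otherwise. At all other joint actions $\psi=0$.

**Rewards.** With bonuses $v_i=3-i/(2D)$, put
$$H(a)=F(a^{\mathsf X})+F(a^{\mathsf Y})+\sum_{i\le2D}v_i\mathbf 1[a^i\in\Sigma]+\frac1J\#\{i\in\mathsf Z:a^i=\circ\}-\psi(a).$$
Write $\partial_if(a)=f(a)-\min_bf(b,a^{-i})\ge0$, and define
$$\phi=7J+G+H,\qquad r^i=\frac{11J}N+\partial_iG+\partial_iH,\qquad W=\sum_ir^i .$$
Since $r^i-\phi$ does not depend on $a^i$, this is an MPG with potential $\phi$.

**Lemma B.1.** *At every joint action, $J\le\phi\le10J+3L$, $\;11J+3L\le W\le48J+12L$, and $0\le r^i\le12J$.*

*Proof.* The first claim follows from $0\le G\le3L+2J$ and $-6J\le H\le J$.

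At most two agents can increase $\psi$ unilaterally:

- With no exceptional action, only the last agent on its initial letter and the first agent on $\circ$ can.
- With one, only its owner, or the sole other agent violating the pattern, can.
- With two, only their owners can. With more, nobody can.

Hence $\partial_iH\le6J+4$ and $\sum_i\partial_iH\le8D+m+12J\le13J$.

A leader has $\partial_iG=0$ if $L>0$, and $\partial_iG\le2J$ otherwise. Since $G$ is monotone in the set of stars, a non-leader without a star has $\partial_iG=0$. If $i$ plays the only star of the open group, then $L\le J$ and $\partial_iG\le3L+2J\le5J$. For any other star, in group $U$, $\partial_iG$ is at most three times its weight, and is zero if $S_U\ge L+2J$. So
$$\textstyle\sum_i\partial_iG\le4J+(3L+2J)+9(L+2J).$$
The upper bounds on $W$ and $r^i$ follow.

For the lower bound on $W$, let $L>0$ and consider the term $\min\{S_U,L+J\}$. If $S_U\le L+J$, removing any star of $U$ lowers it by at least that star's weight. Otherwise the same holds for the stars of a group attaining $L$. Each of the three terms thus contributes at least $L$ to $\sum_i\partial_iG$. ∎

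Let $R=10J+3Jm\ge\max\phi$ and $\xi=\delta/(20R)$. The game $\Gamma_{m,n}$ has rewards $r^i/(12J)$, and each $\circ$ is replaced by $\lceil N(4q+1)/\xi\rceil$ identical copies. Its size is as stated in Theorem 3.2.

### B.2. Notation

Copies are updated identically, so we merge them. Initially the mass outside $\circ$, summed over all agents, is at most $\xi$.

We measure payoffs and gains in units of $\phi$. Write $x_i$ for agent $i$'s policy and $u_i(b)=\mathbb E\,\phi(b,a^{-i})$. A move multiplies $x_i(b)$ by $e^{\lambda u_i(b)}$ and normalizes, where $\lambda=\eta K/(12J)$. By (2), the maximum gain $g$ satisfies
$$g\ge g^i\ge c\,x_i(b)x_i(b')\big(u_i(b)-u_i(b')\big)^2\quad\text{for all }i,b,b'.\tag{4}$$

All asymptotics refer to $\lambda\to\infty$ with the game fixed. Put $\kappa=e^{-\sqrt\lambda}$ and
$$\ell_0=\tfrac12\delta\lambda,\quad\bar\ell_0=2\delta\lambda,\quad\ell_1=\tfrac52J\lambda,\quad\bar\ell_1=\lambda^2,\quad\ell_{k+2}=e^{\ell_k/3},\quad\bar\ell_{k+2}=e^{4D\bar\ell_k}.$$
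Then $c\lambda\le\ell_k\le\bar\ell_k$. Also $\bar\ell_k=o(\ell_{k+1})$ for every $k\ge1$: this is immediate for $k=1,2$ and passes from $k$ to $k+2$.

The run consists of an opening followed by phases $k=0,\dots,2n$. In phase $k$, the *active* team is $\mathsf X$ if $k$ is even and $\mathsf Y$ if $k$ is odd. The other team is *idle*. With $j=\lfloor k/2\rfloor$ and $j'=\lceil k/2\rceil$, we classify actions as follows, where a word stands for the agent's letter in it.

| Agent | Home | Target | Reserved |
|---|---|---|---|
| active | $w_j$ | $w_{j+1}$ | $w_{j+2}$ and $*$ |
| idle | $w_{j'}$ | none | $w_{j'+1}$ and $*$ |
| crowd | $\circ$ | none | none |

All other actions are *poor*. The *odds* of an action are its probability divided by that of the home action. A policy is *ready for phase $k$* if:

1. poor actions, and reserved actions of active agents, have probability $O(\kappa)$;
2. targets have probability in $[e^{-\bar\ell_k},e^{-\ell_k}]$;
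3. reserved actions of idle agents have probability at most $e^{-2\ell_{k+1}}$.

### B.3. The opening

**Lemma B.2.** *The policy $\pi_N$ is ready for phase $0$. In each round $t<2D$ some agent can improve by $1$, and in each round $2D\le t<N$ some agent can improve by $J/4$. In all these rounds, a star is played with probability at most $2\xi$.*

*Proof.* Let $z_i$ be the joint action in which agents $1,\dots,i$ play their initial letters and everybody else plays $\circ$. We show by induction that agents $1,\dots,2D$ move in this order, each to its initial letter with probability $1-o(1)$.

After $i-1$ such moves, play differs from $z_{i-1}$ with probability at most $2\xi$. All payoff differences are therefore within $\delta/5$ of those against $z_{i-1}$.

At $z_{i-1}$ the open group is $\mathsf Z$. An earlier agent cannot improve, a team agent $l>i$ can improve by at most $v_l\le v_i-16\delta$, and a crowd agent by at most $1$. For agent $i$, the initial letter beats $\circ$ by at least $v_i\ge2$. It beats the letter of $w_1$ by exactly $\delta$ if $i\in\mathsf X$, and every other action by at least $6J$.

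So for large $\lambda$, agent $i$ has gain at least $v_i-\delta$ and moves. Afterwards $\circ$ has probability at most $e^{-\lambda}$. If $i\in\mathsf X$, its letter of $w_1$ has probability in $[e^{-2\delta\lambda},e^{-\delta\lambda/2}]$. Every other exceptional action has probability at most $e^{-5J\lambda}$.

At $z_{2D}$ the open group is $\mathsf Y$. The only improving deviations are the stars of $\mathsf Y$, which improve by between $J-4$ and $J$. Allowing for the error $\delta/5$, a further move would leave any team agent on its initial letter with probability $1-o(1)$. Team agents therefore have gain $o(1)$.

A crowd agent's star is now worse than $\circ$ by at least $1/J-\delta/5>0$. By (4), its gain is at least $c$ until it moves. After one move its star has probability at most $e^{-c\lambda}$, and its gain is $o(1)$. Hence each crowd agent moves exactly once in the next $Jm$ rounds, and the claims follow. ∎

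### B.4. One phase

Let $E_i$ be agent $i$'s mass on poor and reserved actions, and let $E=\sum_iE_i$. A phase ends when every active agent's home action has probability at most $\kappa$.

**Lemma B.3.** *Suppose phase $k$ starts from a ready policy. Then:*

- *$E=o(1)$ throughout, and the phase lasts between $\ell_{k+2}$ and $Ce^{3D\bar\ell_k}$ rounds;*
- *each idle agent moves $O(\bar\ell_k/\lambda)$ times;*
- *at the end, poor actions have probability $O(\kappa)$, and reserved actions have probability at most $e^{-\ell_{k+1}}$ for idle agents and at most $e^{-2\ell_{k+2}}$ for active agents.*

*Proof.* Suppose first that all agents other than $i$ play home or target actions. Then $\psi$ vanishes, except that it may penalize a deviation of the leader of $\mathsf Y$ in phase $0$. The definition of $\phi$ and the separation of the sets $B_k$ give the following.

- **(P1)** A target beats home by $\tau=\frac{j+2}{j+3}-\frac{j+1}{j+2}$ if all teammates play their targets. Otherwise it ties with home.
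- **(P2)** A poor action is worse than home by a positive constant. Let $\sigma$ be such a constant for the idle agents. In phase $0$ we take $\sigma=1/2$.
- **(P3)** If all teammates are at home, an active agent's reserved action is worse than home by at least $1/2$. Here we use that the open group is then the idle team.
- **(P4)** No action beats home by more than $J$.

For active $i$, let $o_i$ be the odds of its target and let $p_{-i}$ be the probability that all its teammates play their targets. By (P1), a move of $i$ adds $\lambda\Delta_i$ to $\log o_i$, where
$$\Delta_i=\tau p_{-i}+O(E).\tag{5}$$
We call the two summands the *main term* and the *error term*.

Abbreviate $\ell=\ell_k$ and $\bar\ell=\bar\ell_k$. Call a round *regular* if $E\le\sqrt\kappa$ and $g\ge e^{-3D\bar\ell}$. We will show by induction that all rounds of the phase are regular. By (P2), a move in a regular round multiplies the mover's poor odds by at most $e^{-c\lambda}$, and by at most $e^{-\sigma\lambda/2}$ if the mover is idle.

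*Step 1: idle agents move rarely.* Let $k_0=\lceil8D\bar\ell/(\sigma\lambda)\rceil$. After $k_0$ moves in regular rounds, an idle agent's poor odds are at most $e^{-4D\bar\ell}$. By (P4), after up to $k_0+1$ moves its reserved odds are at most
$$2e^{-2\ell_{k+1}+(J+1)\lambda(k_0+1)}\le e^{-\ell_{k+1}}\le e^{-4D\bar\ell}.\tag{6}$$
For $k=0$, these inequalities hold because $k_0=1$, $\ell_1=\frac52J\lambda$ and $4D\bar\ell_0=\lambda/4$. For $k\ge1$, they follow from $\bar\ell_k=o(\ell_{k+1})$.

So after $k_0$ moves the agent's gain is $O(e^{-4D\bar\ell})$, and it cannot move again in a regular round. Thus its reserved odds obey (6) as long as all earlier rounds of the phase were regular.

*Step 2: the first stage is regular.* The first stage lasts until $o_{\max}=\max_io_i$ exceeds $\kappa$. Put $o_{\min}=\min_io_i$ and $p=\prod_io_i$.

Consider a round of this stage whose predecessors in the phase were regular. By (P2) and (P3), poor odds and active reserved odds have not increased. With (6), this gives $E=O(\kappa)$. Hence play is at home with probability $1-O(\kappa)$, and $\lambda\Delta_i=o(1)$.

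Comparing each action with home in (4), and using (6) for the idle reserved actions, gives $E\le C(g+e^{-4D\bar\ell})$ and $o_i\Delta_i^2\le Cg$. By (5), $p^2/o_i\le C(o_i\Delta_i^2+E)$. Therefore
$$E+p^2/o_{\min}\le C\big(g+e^{-4D\bar\ell}\big).\tag{7}$$
In a regular round, the last term can be dropped at the cost of doubling $C$.

The gains of the preceding rounds sum to $O(\kappa)$, because the initial and the current policy are both within $O(\kappa)$ of home. By (7), the values of $E$ in those rounds also sum to $O(\kappa)$. So the error terms have contributed only $O(\lambda\kappa)=o(1)$ in total absolute value to each $\log o_i$.

Main terms are nonnegative, so no $o_i$ has fallen below half of any earlier value. In particular $p^2/o_{\min}\ge ce^{-2D\bar\ell}$, and (7) shows that the current round is regular. As the total gain is at most $R$, the stage ends. Its last move leaves $o_{\max}\le2\kappa$, so the bounds on $\sum E$ and on the error terms hold for the whole stage.

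*Step 3: active agents advance together.* In the first stage, a move of active agent $i$ would change $o_i$ by at most $2\lambda|\Delta_i|o_i$ and would decrease its poor and reserved odds. Hence
$$g^i\le C\lambda o_i\Delta_i^2+CE_i\le C\lambda p^2/o_i+C\lambda E^2+CE_i .$$
Call a move of $i$ *early* if $o_i\ge\lambda^2o_{\min}$ before it. At an early move, the first two terms on the right are $o(g)$ by (7), so $g=g^i\le CE_i$. Moreover $p_{-i}\le o_{\min}$ and $o_{\min}^{2D}\le p^2\le Cg$. Thus $p_{-i}\le CE_i^{1/(2D)}$.

After $r$ moves of $i$ in this stage, $E_i\le C\kappa e^{-c\lambda r}$. So the main terms of all its early moves add $O(\lambda\kappa^{1/(2D)})=o(1)$ to $\log o_i$. Consequently $o_i$ is at most twice its value just after its last non-early move, or twice its initial value if there was none. Throughout the stage and at its end, this gives
$$o_{\max}\le\max\{4e^{-\ell},\,8\lambda^2o_{\min}\}.\tag{8}$$

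*Step 4: every active agent moves often.* At the end of the first stage, (8) gives $o_{\min}\ge\kappa/(8\lambda^2)\ge2\kappa^2$. So each $o_i$ has risen from at most $2e^{-\ell}$ to above $e^{-\ell/2}$.

While $o_i\le e^{-\ell/2}$, (8) shows that the main term of a move of $i$ adds at most $8\lambda^3e^{-\ell/2}$ to $\log o_i$. Hence $i$ has moved at least $e^{\ell/2}/(8\lambda^3)\ge\ell_{k+2}$ times. By (P3), its reserved odds are now at most $e^{-\lambda\ell_{k+2}/4}$.

The stage has at least $e^{\ell/3}$ rounds and $\sum E\le1$. So some round had $E\le e^{-\ell/3}$, and all poor odds are now $O(e^{-\ell/3})$.

*Step 5: the second stage is short.* Consider any of the next $\kappa^{-5D}$ rounds, and assume that its predecessors in the phase were regular. Note that $\kappa^{-5D}=e^{5D\sqrt\lambda}$, whereas $\ell_{k+2}=e^{\ell/3}\ge e^{c\lambda}$. By (P4) and Step 4, active reserved odds are still at most $e^{-2\ell_{k+2}}$. With (P2) and (6), this gives $E=O(e^{-\ell/3})$.

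The error terms of the second stage thus total $o(1)$, so every target has probability at least $\kappa^2$. Then $\Delta_i\ge c\kappa^{2(D-1)}$ by (5). If the phase has not ended, some active agent has home probability above $\kappa$, and (4) gives $g\ge c\kappa^{4D-1}\ge\kappa^{4D}$. The round is therefore regular, and the phase ends within $R\kappa^{-4D}<\kappa^{-5D}$ further rounds.

All rounds of the phase are regular, so there are at most $Re^{3D\bar\ell}$ of them. The other claims were shown along the way. ∎

### B.5. Completing the proofs

*Proof of Theorem 3.2.* We check by induction that the policy at the end of phase $k$ is ready for phase $k+1$. The teams exchange roles. By the table, Lemma B.3 and the stopping rule give every condition except the lower bound on the new targets.

For that bound, note that a move changes a log-probability by at most $R\lambda$. For $k=0$, the newly active agents have moved $O(1)$ times, so all their probabilities exceed $e^{-\lambda^2}$. For $k\ge1$, they have moved at most
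$$N+\sum_{k'<k}Ce^{3D\bar\ell_{k'}}+O(\bar\ell_k)=O\big(e^{3D\bar\ell_{k-1}}\big)$$
times, where we used $\bar\ell_k\le\ell_{k+1}\le e^{\bar\ell_{k-1}}$. All their probabilities therefore exceed $e^{-\bar\ell_{k+1}}$.

In every round of every phase, $E=o(1)$, so one of the two teams is open with probability at least $1/2-o(1)$. A member of that team improves by at least $J/2-4-o(1)\ge J/4$ by playing its star. Lemma B.2 covers the opening. Dividing by $12J$ gives the stated Nash-gaps.

Finally, $\ell_2\ge6K$ for large $K$, and $\ell\ge6y$ implies $e^{\ell/3}\ge6e^y$ for $y\ge2$. So phase $2n$ alone lasts at least $\ell_{2n+2}\ge6\exp^{(n)}(K)$ rounds. ∎

*Proof of Corollary 3.3.* Take $m=1$ and delete the crowd, so that $L\equiv0$ and $J\le\phi\le10J$. Give all four agents the reward $\phi/(12J)$. The dynamics and the Nash-gap depend only on $\phi$. The proof above applies with the statements about the crowd omitted. ∎

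## C. Proof of Theorem 3.4

**Critical values.** Substitute $\pi^i(a|s)=y_{i,s,a}^2$. Then $f(y)=\Phi_\pi(\mu)$ is analytic on a compact product of spheres. By (1), its gradient has entries $2d^\pi_\mu(s)\,y_{i,s,a}A^i_\pi(s,a)$.

The Łojasiewicz (1965) inequality states that near each critical point $y_0$ we have $\|\nabla f\|\ge c|f-f(y_0)|^\vartheta$ for some $\vartheta\in[1/2,1)$. So $f$ is locally constant on its critical set, and its set $\mathcal C$ of critical values is finite. Compactness and (2) give a single such $\vartheta$ with
$$\sqrt{g_t}\ge c\,\mathrm{dist}(\Phi_t,\mathcal C)^\vartheta.\tag{9}$$

Adjoin the values $\Phi_\pi(s)$ as variables, constrained by the Bellman equations. The critical set is then defined by equations of degree at most $k=2N+1$ in $p=|\mathcal S|(1+\sum_i|\mathcal A^i|)$ variables. Such a set has at most $k(2k-1)^{p-1}$ components (Milnor, 1964), which gives the bound on $h$.

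**Bands.** Let $\rho=(\epsilon/2K)^{C_1}$ for a large constant $C_1$. The *band* of $v\in\mathcal C$ is the set of rounds with $|\Phi_t-v|\le\rho$. The bands are disjoint intervals, because $\Phi_t$ is nondecreasing. By (9), at most $C\rho^{-2}$ rounds lie outside all bands.

Inside a band we use the standard length argument (see Absil et al., 2005). If $t$ and $t+1$ lie in the band of $v$, then (9) and $\sqrt{g_t}\ge g_t^\vartheta$ give $\sqrt{g_t}\ge c|z-v|^\vartheta$ for all $z\in[\Phi_t,\Phi_{t+1}]$. Hence
$$\sqrt{g_t}\le C\int_{\Phi_t}^{\Phi_{t+1}}|z-v|^{-\vartheta}dz .$$
By Lemma 3.1, the accepted inner steps between rounds of one band have total length at most $C\sqrt K\rho^{1-\vartheta}$. Advantages are Lipschitz in the policy. For large $C_1$, each therefore varies by at most $(1-\gamma)\epsilon/2$ along these steps.

Suppose a band begins at round $t_0$ and $\pi_{t_0}$ is not $\epsilon$-Nash. By (1), some $A^i_{\pi_{t_0}}(s,a)$ exceeds $(1-\gamma)\epsilon$, and it stays above half this value in the band. Inner steps change log-probabilities by at most $C$, so $\pi^i_{t_0}(a|s)\ge ce^{-CKt_0}$.

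Within the band, $\log\pi^i(a|s)$ falls by at most the sum of the $\log Z(s)$ over accepted inner steps. By Lemma 3.1 this sum is at most $C$. So (2) gives $g_t\ge c\epsilon^2e^{-CKt_0}$ throughout the band, which thus has at most $C\epsilon^{-2}e^{CKt_0}$ rounds.

**Counting.** Consider the rounds before the first $\epsilon$-Nash iterate, and let $X=(2K/\epsilon)^{C_2}$ with $C_2$ large. At most $X$ of these rounds lie outside the bands, and a band beginning at $t_0$ contains at most $Xe^{Xt_0}$.

Put $T_0=X$ and $T_{j+1}=e^{2XT_j}$, so that $T_{j+1}\ge T_j+Xe^{XT_j}+X$. By induction, at most $T_j$ of these rounds precede the $(j+1)$-st band, and there are at most $T_h$ in all. Since $4XT_{j+1}\le e^{4XT_j}$, we get $T_h\le\exp^{(h)}(4X^2)$. ∎

## D. Proofs for Section 4

### D.1. Proof of Lemma 4.3

The quantity $\Phi_\pi(s)+A^i_\pi(s,a)$ is the $\phi$-return of a one-step deviation in agent $i$'s MDP. The least return in that MDP is attained by a stationary policy, so this quantity is positive by Assumption 4.2.

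By Lemma 3.1, an inner step therefore lowers $\log\pi^i(a|s)$ by $\log Z(s)-\eta A^i_\pi(s,a)\le\eta\Phi_{\pi_+}(s)$. Since $\Phi(s)$ never decreases along accepted steps,
$$-\log\pi^i_t(a|s)\le\log|\mathcal A^i|+\eta Kn_i\Phi_{\pi_t}(s).$$

Let $\pi_{t,0},\dots,\pi_{t,K}$ be the inner iterates of agent $i$ in round $t$, and let $\bar\pi=(\bar\pi^i,\pi_t^{-i})$. In (1), substitute $\eta A^i_{\pi_{t,k}}=\log(\pi^i_{t,k+1}/\pi^i_{t,k})+\log Z_k$ and sum over $k<K$. The logarithms telescope, and $\sum_k\log Z_k(s)\le\eta\Phi_{\max}$. Using $\Phi_{\pi_{t,k}}(\mu)\le\Phi_t+g^i_t$, we obtain
$$K\big(\Phi_{\bar\pi}(\mu)-\Phi_t-g^i_t\big)\le\sum_sd^{\bar\pi}_\mu(s)\Big(\frac{\log|\mathcal A^i|}\eta+Kn_i\Phi_{\pi_t}(s)+\Phi_{\max}\Big)\le K(\zeta+Mn_i\Phi_t).$$
The MPG property completes the proof. ∎

### D.2. Proof of Theorem 4.5

Lemma B.1 gives $0<\phi\le W$, and hence Assumption 4.2.

Fix joint actions $a,\bar a$. Let $U$ be the open group of $a$ if that group has no star, and otherwise a group attaining $L(a)$. In both cases, for every non-leader $i\in U$, the difference $G(*,a^{-i})-G(\circ,a^{-i})$ is at least the weight of $i$'s star. By Lemma B.1,
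$$\sum_ir^i(\bar a^i,a^{-i})\ge11J+S_U(\bar a)\ge11J+L(\bar a)\ge W(\bar a)/12 .$$
Averaging over independent $a\sim\pi$ and $\bar a\sim\bar\pi$ proves $(1/12,0)$-smoothness.

If all stars are played, then $L=Jm$ and $W\ge3Jm$. By Lemmas B.2 and B.3, in every round $t\le\exp^{(n)}(K)$ a star is played with probability at most $2\xi$. Hence $\mathbb E L\le2\xi Jm\le J$ and $\mathbb E W\le60J$. Since $N\le24m^2$,
$$\mathrm{POA}(\pi_t)\le\frac{20}m\le\frac{100}{\sqrt N}.\qquad∎$$
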